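# The Outlier Threshold of Dual Principal Component Pursuit for Arbitrary Inliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) searches for a normal vector to a $d$-dimensional inlier subspace of $\mathbb R^D$ by non-convex $\ell_1$ minimization on the sphere. The known conditions under which its global minimizers are correct are only sufficient. We determine how many uniformly random outliers DPCP tolerates for every fixed configuration of inliers. The answer is $M_*=D/\ell^2$, where $\ell$ is the Gaussian mean of the norm whose unit ball is the zonotope generated by the inliers. In all dimensions, $M_*$ separates success from failure up to constant factors and an additive term $D-d$. When that term is negligible, the transition is sharp if and only if the Dvoretzky dimension of the zonotope diverges, and it then occurs at $(1+o(1))M_*$. Even for hyperplanes, $M_*$ can exceed what earlier conditions certify by a factor of order $D$. As an application, we obtain the phase transition curve at high relative dimension for $\rho d$ random inliers, for every $\rho>1$.

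## 1. Introduction

Principal Component Analysis fits a linear subspace to data by least squares, and a few points far from the subspace can ruin the fit. Many robust alternatives assume that the inliers have low rank. That assumption is of little use when the inlier subspace $\mathcal S\subset\mathbb R^D$ has dimension $d$ close to $D$.

For this regime Tsakiris and Vidal (2018) proposed to compute a normal vector to $\mathcal S$. Given the unlabelled union $\tilde{\mathcal X}$ of $N$ inliers $\mathcal X$ and $M$ outliers $\mathcal O$, their DPCP problem is

$$\min_b\ \mathcal J(b):=\|\tilde{\mathcal X}^\top b\|_1\quad\text{s.t.}\quad |b|=1. \tag{1}$$

Their main theorem says that all global minimizers are orthogonal to $\mathcal S$ if both point sets are well distributed and $M/N$ is not too large. Zhu et al. (2018) weakened the hypothesis. For uniformly random inliers and outliers they obtained a tolerance of order $N^2/(dD\log^2D)$ outliers. Neither result has a converse, and both measure the inliers by their worst direction.

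In this paper we give matching conditions for success and failure when the inliers are arbitrary and the outliers are uniformly random. The governing quantity is an average over directions:

$$M_*=\frac{D}{\big(\mathbb E\min\{\|w\|_\infty:\ \mathcal Xw=g\}\big)^2},$$

where $g$ is a standard Gaussian vector in $\mathcal S$. Theorem 6 gives non-asymptotic bounds on both sides of $M_*$. Theorem 7 identifies the inlier configurations for which the transition is sharp. Theorem 8 evaluates $M_*$ for random inliers when $N$ is proportional to $d$.

The number $M_*$ comes from a first-order test at a single normal vector. Our main task is to show that, despite non-convexity, global optimality holds essentially up to the point where this local test fails.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $x\cdot y$ for the inner product, $x_+=\max(x,0)$, and $\mathbb S(E)$ for the unit sphere of a subspace $E$. The orthogonal projection onto $\mathcal S$ is $P$, and $c=D-d$. The letter $G$ denotes a standard normal scalar. The letter $C$ denotes a positive absolute constant that may change between occurrences.

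## 2. Prior Art

**Global optimality for DPCP.** Let $r=\min_{v\in\mathbb S(\mathcal S)}\|\mathcal X^\top v\|_1$ be the permeance statistic of Lerman et al. (2015). Put $F(b)=\|\mathcal O^\top b\|_1$ and

$$\eta=\max_{|b|=1}\big|(I-bb^\top)\,\mathcal O\,\mathrm{Sign}(\mathcal O^\top b)\big|.$$

The closest result to ours is Theorem 1 of Zhu et al. (2018). It guarantees correct global minimizers when

$$(\eta+D)^2+\Big(\max_{|b|=1}F(b)-\min_{|b|=1}F(b)\Big)^2<r^2 .$$

Both this condition and that of Tsakiris and Vidal (2018, Theorem 11) require $\eta<r$. For uniform outliers, the vector inside $\eta$ has mean squared length $M(1-1/D)$ at each fixed $b$. These conditions therefore certify at most order $r^2$ outliers. Ding et al. (2019, 2021) extended the analysis to noisy data and to the joint computation of several normals.

**Other subspace estimators.** Lerman and Zhang (2014) and Maunu et al. (2019) give recovery guarantees for least absolute deviations over the Grassmannian. Lerman and Zhang (2026) prove recovery by Tyler's estimator for $N/d\ge M/c$ under a stability condition. Qu et al. (2014) study (1) as a way to find a planted sparse vector. None of these works locates the threshold of (1) for given inliers.

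**Phase transitions and comparison inequalities.** Exact thresholds are well understood for convex programs, where local and global optimality coincide (Donoho and Tanner, 2009; Amelunxen et al., 2014). We use that theory to evaluate $M_*$ in Theorem 8. Our Lemma 5 is modelled on the Gaussian inequality of Gordon (1985), and its proof borrows the soft-maximum interpolation used by Chatterjee (2005). Representations with small $\ell_\infty$ coefficients are studied by Lyubarskii and Vershynin (2010). The parameter $k$ below comes from Milman's (1971) proof of Dvoretzky's theorem.

## 3. Problem Formulation

### 3.1 Data model

Let $1\le d<D$. The inliers $\mathcal X=[x_1,\dots,x_N]$ are any fixed vectors that span $\mathcal S$. They need not be in general position. The outliers $o_1,\dots,o_M$ are independent and uniform on $\mathbb S^{D-1}$.

We say that DPCP *succeeds* if every global minimizer of (1) lies in $\mathcal S^\perp$, and that it *fails* if none does. For $M<c$ the minimum is zero and success is automatic, so we assume $M\ge c$. We put

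$$\sigma=\sqrt{M/D},\qquad m=\min_{n\in\mathbb S(\mathcal S^\perp)}F(n).$$

Each outlier decomposes as

$$o_j=a_j+s_j\omega_j,\qquad a_j\in\mathcal S^\perp,\quad s_j=\sqrt{1-|a_j|^2}.$$

The $\omega_j$ are independent, uniform on $\mathbb S(\mathcal S)$, and independent of $A=(a_1,\dots,a_M)$. Note that $m$ depends only on $A$.

### 3.2 The inlier zonotope

The norm $h(v)=\|\mathcal X^\top v\|_1$ on $\mathcal S$ is the support function of the zonotope $\mathcal X[-1,1]^N$. This zonotope is the unit ball of the dual norm

$$\|y\|_{\mathcal X}=\min\{\|w\|_\infty:\mathcal Xw=y\}=\max_{v\in\mathbb S(\mathcal S)}\frac{y\cdot v}{h(v)}.$$

**Definition 1.** Let $g$ be standard Gaussian in $\mathcal S$ and let $\ell=\mathbb E\|g\|_{\mathcal X}$. The *outlier capacity* and the *Dvoretzky dimension* of the inliers are

$$M_*=D/\ell^2,\qquad k=(\ell r)^2.$$

If the unit vector $v_0$ attains $h(v_0)=r$, then $|y\cdot v_0|/r\le\|y\|_{\mathcal X}\le|y|/r$. Hence

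$$\frac2\pi\le k\le d,\qquad M_*=\frac Dk\,r^2 . \tag{2}$$

**Example 2.** Suppose the inliers are the vectors of an orthonormal basis of $\mathcal S$, repeated $N_1\le\dots\le N_d$ times. Then $r=N_1$ and $\|y\|_{\mathcal X}=\max_i|y_i|/N_i$. If all $N_i$ are equal and $d\to\infty$, then

$$k\sim2\log d,\qquad M_*\sim\frac{DN^2}{2d^2\log d}.$$

If instead $N_2\ge N_1\sqrt{\log d}$, then $k\le C$ and $M_*$ has order $Dr^2$. Since $r$ and $\ell$ are continuous in $\mathcal X$, the same conclusions hold for sufficiently tight clusters in general position.

## 4. Threshold Theory for Dual Principal Component Pursuit

We analyze a local problem in §4.1, develop the bounds that link it to the global problem in §4.2, and state the main results in §4.3 and §4.4. All proofs are in §5.

### 4.1 The underlying local problem

The first lemma describes the outlier term near the best normal vector.

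**Lemma 3.** *Almost surely there are $n^*\in\mathbb S(\mathcal S^\perp)$ with $F(n^*)=m$, a set $I$ of $c-1$ indices, and $u\in[-1,1]^M$ with $|u_j|=1$ for $j\notin I$, all depending only on $A$, such that*

$$q:=\sum_ju_js_j\omega_j$$

*has the following property. For each $v\in\mathcal S$ there is $w\in\mathcal S^\perp$ with $w\perp n^*$ and*

$$F\big(n^*+\tau(v+w)\big)=m+\tau\,q\cdot v\quad\text{for all small }|\tau|. \tag{3}$$

*In particular, DPCP fails if $\|q\|_{\mathcal X}>1$.*

For $M\gg c$ the vector $q$ resembles $\sigma g$. This suggests failure once $\sigma\ell>1$, that is, once $M>M_*$.

### 4.2 Bounds between the local and global problems

To prove success we must exclude every competitor, including those far from $n^*$. For $v\in\mathbb S(\mathcal S)$ define

$$Y(v)=\sup_{n\in\mathbb S(\mathcal S^\perp),\ 0<\theta\le\pi/2}\frac{m-F(n\cos\theta+v\sin\theta)}{\sin\theta},\qquad W=\max_{v\in\mathbb S(\mathcal S)}\,[Y(v)-h(v)].$$

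Every unit vector $b\notin\mathcal S^\perp$ has the form $n\cos\theta+v\sin\theta$ with $\sin\theta=|Pb|$. Consequently

$$\mathcal J(b)\ge m-W|Pb|\qquad\text{for all }|b|=1, \tag{4}$$

and DPCP succeeds if $W<0$.

Although $Y(v)$ is a supremum over a $c$-dimensional set, its upper tail is as small as that of the single local slope $q\cdot v$.

**Lemma 4.** *For every fixed $v\in\mathbb S(\mathcal S)$ and $p\ge2$, we have $(\mathbb E\,Y(v)_+^p)^{1/p}\le C\sigma\sqrt p$.*

It remains to maximize over $v$. A union bound over the sphere would lose both the leading constant and the geometry of $h$. The next inequality keeps them.

**Lemma 5.** *Let $\Omega$ be an $M\times d$ matrix whose rows $\omega_j$ are independent and uniform on $\mathbb S^{d-1}$. Let $\psi:\mathbb S^{d-1}\to\mathbb R$ be continuous, and let $\Phi:\mathbb R^M\to\mathbb R$ satisfy*

$$|\Phi(y)-\Phi(y')|\le\sum_js_j|y_j-y_j'|$$

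*for fixed numbers $s_j\ge0$. Put $L^2=\sum_js_j^2$ and $T^2=\sum_js_j^4$. Let $\mu=\mathbb E\Phi(\Omega v)$, which is the same for all unit $v$. Then*

$$\mathbb E\max_{|v|=1}[\Phi(\Omega v)+\psi(v)]\le\mu+\mathbb E\max_{|v|=1}[\lambda\,g\cdot v+\psi(v)]+\frac{CL}{\sqrt d}$$

*whenever $\lambda\ge0$ and*

$$d\lambda^2\ge L^2+C_1\big(L^2/\sqrt d+T\big), \tag{5}$$

*where $C_1$ is an absolute constant.*

### 4.3 Conditions for success and failure

**Theorem 6.** *There is an absolute constant $C_0$ such that the following holds for all $1\le d<D$, all inliers spanning $\mathcal S$, all $M\ge c$ and all $t\ge1$. Put $\varepsilon=C_0t/\sqrt k$.*

*(i) If $(1+\varepsilon)\sqrt M+C_0<\sqrt{M_*}$, then with probability at least $1-e^{-t^2}$ DPCP succeeds and*

$$\mathcal J(b)\ge m+r\left(1-\frac{(1+\varepsilon)\sqrt M+C_0}{\sqrt{M_*}}\right)|Pb|\qquad\text{for all }|b|=1. \tag{6}$$

*(ii) If $\sqrt{M-c+1}-\varepsilon\sqrt M>\sqrt{M_*}$, then DPCP fails with probability at least $1-e^{-t^2}$.*

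The shift $c-1$ in (ii) is the number of outliers that a hyperplane through $\mathcal S$ can always contain. It vanishes when $\mathcal S$ is itself a hyperplane.

Inequality (6) also gives stability. If noise changes $\mathcal J$ by at most $\nu$ on the sphere, then every new minimizer has $|Pb|\le2\nu/\kappa$, where $\kappa$ is the coefficient of $|Pb|$ in (6).

The next theorem shows that $M_*$ is the right scale for every configuration, and that $k$ decides whether the transition is sharp.

**Theorem 7.** *Consider any sequence of instances $(D,d,\mathcal X,M)$.*

*(a) If $M/M_*\to0$, the probability of success tends to one. If $M/(M_*+c)\to\infty$, the probability of failure tends to one.*

*(b) Suppose $k\to\infty$ and $M_*\to\infty$, and fix $\delta\in(0,1)$. If $M\le(1-\delta)M_*$, the probability of success tends to one. If $M\ge(1+\delta)(M_*+c)$, the probability of failure tends to one.*

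*(c) There is an absolute constant $a>0$ with the following property. If $k$ is bounded, $M_*/c\to\infty$ and $aM_*\le M\le2aM_*$, then the probabilities of success and of failure both have positive lower limits.*

Thus, when $c=o(M_*)$, a sharp threshold exists if and only if $k\to\infty$, and it then equals $(1+o(1))M_*$.

By (2), the true threshold exceeds the order $r^2$ available from earlier conditions by the factor $D/k$. For hyperplanes, the two configurations of Example 2 give gains of order $D/\log D$ and $D$. For $N\ge Cd$ uniform inliers, $r$ has order $N/\sqrt d$ (Zhu et al., 2018), so the tolerance $N^2/(dD\log^2D)$ improves by a factor of order at least $D^2\log^2D/d$.

### 4.4 The transition curve for uniform inliers

For $\rho>1$, let $y_\rho$ solve $\mathbb P(|G|\le y_\rho)=1/\rho$, and define

$$\Psi(\rho)=1-\rho+\rho\sqrt{\frac2\pi}\,\frac{e^{-y_\rho^2/2}}{y_\rho}.$$

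**Theorem 8.** *Let the inliers be independent and uniform on $\mathbb S(\mathcal S)$, and independent of the outliers. Suppose $d\to\infty$ and $N/d\to\rho\in(1,\infty)$. Then $M_*/D\to\Psi(\rho)>0$ in probability, and with probability tending to one $k/d$ exceeds a positive constant depending on $\rho$.*

*If also $d/D\to1$, then with probability tending to one DPCP succeeds when $\limsup M/D<\Psi(\rho)$ and fails when $\liminf M/D>\Psi(\rho)$.*

For example, $2d$ random inliers in a high-dimensional hyperplane tolerate $\Psi(2)D\approx0.88D$ outliers and no more.

## 5. Proofs

Facts A to D refer to the published results stated in Appendix A.

### 5.1 Proof of Lemma 3

Almost surely every $c$ of the $a_j$ are linearly independent. By Fact A, each minimizer of $F$ on $\mathbb S(\mathcal S^\perp)$ is then orthogonal to exactly $c-1$ of them. There are finitely many such unit vectors. Choose a minimizer $n^*$ by a fixed measurable rule, and let $I=\{j:a_j\cdot n^*=0\}$.

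On $\mathcal S^\perp$ we have $F(n)\ge m|n|\ge m\,n^*\cdot n$, with equality at $n^*$. So $mn^*$ is a subgradient of $F|_{\mathcal S^\perp}$ at $n^*$. This gives $u\in[-1,1]^M$, determined by $A$, with

$$\sum_ju_ja_j=mn^*,\qquad u_j=\mathrm{Sign}(a_j\cdot n^*)\ \text{ for }j\notin I.$$

The vectors $n^*$ and $a_j$, $j\in I$, form a basis of $\mathcal S^\perp$. Given $v$, we can therefore find $w\in\mathcal S^\perp$ with $n^*\cdot w=0$ and $a_j\cdot w=-o_j\cdot v$ for $j\in I$. Along $b_\tau=n^*+\tau(v+w)$, the products $o_j\cdot b_\tau$ vanish for $j\in I$. The others keep their signs for small $|\tau|$. Hence

$$F(b_\tau)=\sum_ju_j\,o_j\cdot b_\tau=(mn^*+q)\cdot b_\tau=m+\tau\,q\cdot v.$$

If $\|q\|_{\mathcal X}>1$, choose $v$ with $q\cdot v+h(v)<0$. Since $|b_\tau|\ge1$, for small $\tau>0$ we get

$$\mathcal J(b_\tau/|b_\tau|)\le m+\tau\big(q\cdot v+h(v)\big)<m.$$

Every unit normal has objective at least $m$, so DPCP fails. ∎

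### 5.2 Proof of Lemma 4

The idea is to rotate $\mathcal S^\perp$ until it contains the competitor, and to follow the constrained minimum along the rotation.

For $z\in\mathbb S(\mathcal S^\perp)$, let $R_\alpha$ be the rotation in the plane of $z$ and $v$ with $R_\alpha z=z\cos\alpha+v\sin\alpha$. Define

$$m_z(\alpha)=\min_{n\in\mathbb S(\mathcal S^\perp)}F(R_\alpha n),\qquad K_z(\alpha)=\sup_{0<|\tau|\le\pi/2}\frac{|m_z(\alpha+\tau)-m_z(\alpha)|}{|\tau|}.$$

The function $m_z$ is periodic and Lipschitz, and $m_z(0)=m$. Set $m_z'=0$ wherever the derivative does not exist. Then $K_z$ is bounded by the maximal function of $|m_z'|$. The outlier law is rotation invariant, so the laws of $K_z(\alpha)$ and $m_z'(\alpha)$ do not depend on $\alpha$. Taking expectations in Fact C gives

$$\mathbb EK_z(0)^p\le C^p\,\mathbb E|m_z'(0)|^p. \tag{7}$$

To bound the derivative, let $w$ correspond to the vector $(z\cdot n^*)v$ in Lemma 3. Then

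$$R_\alpha(n^*+\alpha w)=n^*+\alpha\big((z\cdot n^*)v+w\big)+O(\alpha^2),\qquad|n^*+\alpha w|=1+O(\alpha^2).$$

By (3), $m_z(\alpha)\le m+\alpha(z\cdot n^*)(q\cdot v)+O(\alpha^2)$ for both signs of $\alpha$. This identifies the derivative at zero whenever it exists, so

$$|m_z'(0)|\le|z\cdot n^*|\,|q\cdot v|. \tag{8}$$

Now fix $b=n\cos\theta+v\sin\theta$ as in the definition of $Y(v)$. Choose $\alpha\in[-\pi/2,\pi/2]$ such that $(\cos\alpha,\sin\alpha)$ is a scalar multiple of $((z\cdot n)\cos\theta,\ \sin\theta)$. Then $b\perp R_\alpha v$. Since $b\in\mathcal S^\perp\oplus\mathbb Rv$, it follows that $b\in R_\alpha\mathcal S^\perp$, and so $F(b)\ge m_z(\alpha)$. Moreover,

$$|\sin\alpha|\,|z\cdot n|=\frac{|z\cdot n|\sin\theta}{\sqrt{\sin^2\theta+(z\cdot n)^2\cos^2\theta}}\le\sin\theta.$$

Using $|\alpha|\le\frac\pi2|\sin\alpha|$, we obtain

$$|z\cdot n|\,\frac{(m-F(b))_+}{\sin\theta}\le\frac\pi2K_z(0).$$

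Raise this to the power $p$ and average over $z$ uniform on $\mathbb S(\mathcal S^\perp)$. The number $\kappa_p=\mathbb E_z|z\cdot n|^p>0$ is the same for all unit $n\in\mathcal S^\perp$. We may therefore take the supremum over $b$, and then the expectation over the outliers. By (7) and (8),

$$\kappa_p\,\mathbb EY(v)_+^p\le(\pi/2)^p\,\mathbb E_z\mathbb EK_z(0)^p\le C^p\kappa_p\,\mathbb E|q\cdot v|^p.$$

The factor $\kappa_p$ cancels, which removes the dependence on $c$.

Given $A$, the function $\tilde u\mapsto\mathbb E[\,|\sum_j\tilde u_js_j\omega_j\cdot v|^p\mid A]$ is convex. By symmetry it has the same value at every vertex of $[-1,1]^M$. Therefore

$$\mathbb E|q\cdot v|^p\le\mathbb E\Big|\sum_jo_j\cdot v\Big|^p\le(C\sigma\sqrt p)^p,$$

where the last step is Fact B with Lipschitz constant $\sqrt M$. ∎

### 5.3 Proof of Lemma 5

Assume $L>0$, since otherwise the claim is immediate. By mollification we may take $\Phi$ smooth, with $|\partial_j\Phi|\le s_j$.

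We use two observations. First, by Fact B the maximum of $\Phi(\Omega v)+\psi(v)$ over any fixed closed set of unit vectors has variance at most $CL^2/d$. Second, $\mathbb E\max_v[\lambda g\cdot v+\psi(v)]$ is even and convex in $\lambda$, hence nondecreasing for $\lambda\ge0$.

**Step 1: dimensions one and two.** By the second observation it suffices to show $\mathbb E\max_v\Phi(\Omega v)\le\mu+CL$. For $d=1$ this follows from the variance bound.

For $d=2$, put $v_\alpha=(\cos\alpha,\sin\alpha)$. Given $\Omega v_\alpha$, the variables $\omega_j\cdot v_{\alpha+\pi/2}$ are independent, symmetric and bounded by one. Thus $\mathbb E|\frac d{d\alpha}\Phi(\Omega v_\alpha)|\le L$, and integration around the circle proves the claim. From now on $d\ge3$.

**Step 2: reduction to a band.** For a unit vector $e$, let $V_e=\{v\in\mathbb S^{d-1}:|v\cdot e|\le d^{-1/2}\}$. For fixed $v$ and uniform $e$, Chebyshev's inequality gives $\mathbb P(|v\cdot e|\le\sqrt{2/d})\ge1/2$. The density of $|v\cdot e|$ is nonincreasing, so $\mathbb P(v\in V_e)\ge1/(2\sqrt2)>1/3$.

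By Fubini's theorem there is a fixed $e$ for which the maxima over $\mathbb S^{d-1}$ and over $V_e$ agree with probability at least $1/3$. Their difference $Z$ then satisfies $(\mathbb EZ)^2/3\le\operatorname{Var}Z\le CL^2/d$. By continuity, it now suffices to prove the lemma with its left-hand maximum restricted to an arbitrary finite set $V\subset V_e$.

**Step 3: contracting the band to a point.** For $v\in V$ and $0\le\alpha\le\pi/2$, set

$$z=v\cdot e,\qquad\nu=\sqrt{1+z\sin2\alpha},\qquad b=\frac{v\cos\alpha+e\sin\alpha}{\nu}.$$

The unit vector $b$ moves from $v$ to $e$. A dot denotes differentiation in $\alpha$, and a prime denotes the same quantity at a second point $v'\in V$. Since $|z|\le1/\sqrt3$, both $b$ and $\dot b$ are bounded and Lipschitz in $v$, with absolute constants. For $\Delta=b-b'$ we have

$$|\Delta|^2=\frac{|v-v'|^2\cos^2\alpha-(\nu-\nu')^2}{\nu\nu'}.$$

The quantity $1/(\nu\nu')-1$ and its derivative are $O(d^{-1/2})$. The quantity $\nu-\nu'$ and its derivative are $O(|z-z'|)$. Differentiating gives

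$$|\Delta\cdot\dot\Delta|\le\big(\sin\alpha\cos\alpha+Cd^{-1/2}\big)|v-v'|^2+C(z-z')^2. \tag{9}$$

**Step 4: a covariance bound.** Let $\Sigma=\sum_js_j^2\omega_j\omega_j^\top$. Then

$$\Big\|\Sigma-\frac{L^2}dI\Big\|_F^2=\Big(1-\frac1d\Big)T^2+Q,\qquad Q=\sum_{i\ne j}s_i^2s_j^2\Big((\omega_i\cdot\omega_j)^2-\frac1d\Big).$$

The terms of $Q$ are centered, and those belonging to different unordered pairs are uncorrelated. Since $\mathbb E(\omega_i\cdot\omega_j)^4\le3/d^2$, we get $\mathbb EQ^2\le6T^4/d^2$. Put $\Xi=L^2/d+|Q|/T$. As $T\le L^2$,

$$\|\Sigma\|_{\rm op}\le T+\Xi,\qquad\mathbb E\,\Xi\le4L^2/d. \tag{10}$$

**Step 5: interpolation.** For an absolute constant $B\ge1$ to be chosen, define

$$\lambda_\alpha^2=\frac{L^2\sin^2\alpha+B(1+\alpha)(L^2/\sqrt d+T)}{d-2},\qquad\zeta_\alpha^2=\frac{B(1+\alpha)L^2}{d-2}.$$

With $\Omega,g,G$ independent and $\beta>0$, let

$$H(v)=\Phi(\Omega b)+\psi(v)+\lambda_\alpha\,g\cdot v+\zeta_\alpha Gz,\qquad U(\alpha)=\frac1\beta\,\mathbb E\log\sum_{v\in V}e^{\beta H(v)}.$$

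Let $\langle\cdot\rangle$ average over independent $v,v'\in V$ drawn with probabilities $\mathcal G(v)\propto e^{\beta H(v)}$. Writing $p_j=\partial_j\Phi(\Omega b)$, we have

$$\dot U=\mathbb E\Big\langle\sum_jp_j\,\omega_j\cdot\dot b\Big\rangle+\dot\lambda_\alpha\mathbb E\langle g\cdot v\rangle+\dot\zeta_\alpha\mathbb E\langle Gz\rangle. \tag{11}$$

Gaussian integration by parts, with $\Omega$ fixed, gives

$$\mathbb E_{g,G}\langle g\cdot v\rangle=\frac{\beta\lambda_\alpha}2\mathbb E_{g,G}\langle|v-v'|^2\rangle,\qquad\mathbb E_{g,G}\langle Gz\rangle=\frac{\beta\zeta_\alpha}2\mathbb E_{g,G}\langle(z-z')^2\rangle. \tag{12}$$

So the last two terms of (11) add up to

$$\frac{\beta}{2(d-2)}\,\mathbb E\Big\langle\Big[L^2\sin\alpha\cos\alpha+\frac B2\Big(\frac{L^2}{\sqrt d}+T\Big)\Big]|v-v'|^2+\frac B2L^2(z-z')^2\Big\rangle. \tag{13}$$

For the first term we integrate by parts on a sphere. If $x$ is uniform on the sphere of radius $\varrho$ in $\mathbb R^n$, $n\ge2$, then for fixed $y$ and smooth $f$,

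$$\mathbb E[(x\cdot y)f(x)]=\frac1{n-1}\,\mathbb E\big[\nabla f(x)\cdot(\varrho^2y-(x\cdot y)x)\big].$$

This holds because $x\cdot y$ is an eigenfunction of the spherical Laplacian with eigenvalue $-(n-1)/\varrho^2$.

Fix $v$ and $j$, and condition on $\omega_j\cdot b$ and on all the randomness other than $\omega_j$. Apply the identity to the component of $\omega_j$ in $b^\perp$, with $n=d-1$, $y=\dot b$ and $f=p_j\mathcal G(v)$. The resulting vector field is

$$\xi_j=\dot b-(\omega_j\cdot b)^2\dot b-(\omega_j\cdot\dot b)\omega_j+(\omega_j\cdot\dot b)(\omega_j\cdot b)b,$$

which is orthogonal to $b$. The gradient of $p_j$ in $\omega_j$ is parallel to $b$, and

$$\nabla_{\omega_j}\mathcal G(v)=\beta\mathcal G(v)\Big(p_jb-\sum_{v'}\mathcal G(v')p_j'b'\Big).$$

Only the terms containing $b'$ survive. Using $-\xi_j\cdot b'=\xi_j\cdot\Delta$ and symmetrizing in $v,v'$, we find that the first term of (11) equals

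$$\frac\beta{2(d-2)}\,\mathbb E\Big\langle\sum_jp_jp_j'\,(\xi_j-\xi_j')\cdot\Delta\Big\rangle. \tag{14}$$

Expand $\xi_j-\xi_j'$ by changing one factor at a time. This writes $(\xi_j-\xi_j')\cdot\Delta$ as $\Delta\cdot\dot\Delta$ plus seven terms of the form $(\omega_j\cdot x)(\omega_j\cdot y)$. In each term $x,y$ depend only on $v,v',\alpha$, and $|x||y|\le C|v-v'|^2$. Also $|p_jp_j'|\le s_j^2$, and Cauchy–Schwarz gives

$$\sum_js_j^2|\omega_j\cdot x||\omega_j\cdot y|\le\|\Sigma\|_{\rm op}|x||y|.$$

By (9) and (10), the sum in (14) therefore has absolute value at most

$$\Big[L^2\sin\alpha\cos\alpha+C\Big(\frac{L^2}{\sqrt d}+T+\Xi\Big)\Big]|v-v'|^2+CL^2(z-z')^2.$$

This constant $C$ does not depend on $B$. For $B\ge2C$, expression (13) absorbs everything except the term containing $\Xi$. Since $\Xi$ depends only on $\Omega$, we can apply (12) once more:

$$\dot U\ge-\frac{C\beta}d\,\mathbb E\big[\Xi\langle|v-v'|^2\rangle\big]=-\frac{2C}{d\lambda_\alpha}\,\mathbb E\big[\Xi\langle g\cdot v\rangle\big]\ge-\frac{2C\,\mathbb E\Xi\;\mathbb E|g|}{d\lambda_\alpha}.$$

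By (10) and $\lambda_\alpha\ge Ld^{-3/4}$, this gives $\dot U\ge-CLd^{-3/4}$. Hence $U(0)\le U(\pi/2)+CL/\sqrt d$.

Jensen's inequality gives $U(0)\ge\mathbb E\max_V[\Phi(\Omega v)+\psi(v)]$. At $\alpha=\pi/2$ every $b$ equals $e$, so

$$U(\pi/2)\le\mu+\mathbb E\max_{|v|=1}[\lambda_{\pi/2}\,g\cdot v+\psi(v)]+\zeta_{\pi/2}+\beta^{-1}\log|V|.$$

Finally, $\zeta_{\pi/2}\le CL/\sqrt d$, and (5) implies $\lambda_{\pi/2}\le\lambda$ if $C_1$ is large enough. Letting $\beta\to\infty$ completes the proof. ∎

### 5.4 Proof of Theorem 6

Call an event *likely* if its complement has probability at most $e^{-t^2}/4$. Define $L$ and $T$ from the $s_j$ as in Lemma 5, and let $R^2=\sum_j(s_j-\sqrt{d/D})^2$.

Since $\mathbb Es_j^2=d/D$, we have $\mathbb EL\le\sigma\sqrt d$. Also $\mathbb E(s_j-\sqrt{d/D})^2\le2\operatorname{Var}s_j\le C/D$ by Fact B. Both $L$ and $R$ are 1-Lipschitz functions of the outliers, so each of the events

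$$L\le\sigma\sqrt d+Ct/\sqrt D,\qquad R\le Ct\sigma \tag{15}$$

is likely.

**Part (i).** The triangle inequality in $\ell_4$ gives

$$T\le\big(M^{1/4}\sqrt{d/D}+R\big)^2\le2d\sigma/\sqrt D+2R^2.$$

Thus, on (15), condition (5) holds for a deterministic number of the form

$$\lambda=\sigma(1+Ct/\sqrt d)+C/\sqrt D.$$

Condition on $A$ and identify $\mathcal S$ with $\mathbb R^d$. Then $Y(v)=\Phi(\Omega v)$, where

$$\Phi(y)=\sup_{n,\theta}\frac{m-\sum_j|(a_j\cdot n)\cos\theta+s_jy_j\sin\theta|}{\sin\theta}.$$

We have $\Phi(0)=m$, and each function under the supremum is $s_j$-Lipschitz in $y_j$. So $\Phi$ is finite and satisfies the hypothesis of Lemma 5. Taking $\psi=-h$, on (15) we obtain

$$\mathbb E[W\mid A]\le\mu+\mathbb Ef(g)+Ct\sigma,\qquad f(g):=\max_{v\in\mathbb S(\mathcal S)}[\lambda\,g\cdot v-h(v)], \tag{16}$$

where $\mu=\mathbb E[Y(v)\mid A]$. Lemma 4, Jensen's inequality and Markov's inequality with $p=3t^2$ show that $\mu\le Ct\sigma$ is likely.

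By Fact B applied conditionally on $A$, the event $W-\mathbb E[W\mid A]\le CtL/\sqrt d$ is likely. The same difference never exceeds $2\sum_js_j\le2\sqrt ML$. Together with (15), this yields

$$W-\mathbb E[W\mid A]\le\min\{Ct/\sqrt d,\ 2\sqrt M\}\big(\sigma\sqrt d+Ct/\sqrt D\big)\le Ct\sigma.$$

On the intersection of the four likely events we therefore have

$$W\le\mathbb Ef(g)+Ct\sigma. \tag{17}$$

It remains to bound $\mathbb Ef(g)$. By (2), we can choose $C_0$ so that

$$\lambda(\sqrt k+4)+Ct\sigma\le\sqrt{k/D}\,\big((1+\varepsilon)\sqrt M+C_0\big)=r\,\frac{(1+\varepsilon)\sqrt M+C_0}{\sqrt{M_*}}<r. \tag{18}$$

In particular $\lambda(\ell+2/r)<1$. The functions $\|g\|_{\mathcal X}$ and $f(g)$ have Lipschitz constants $1/r$ and $\lambda$. By Fact B and Chebyshev's inequality, each of

$$\|g\|_{\mathcal X}\le\ell+2/r,\qquad f(g)\ge\mathbb Ef(g)-2\lambda$$

has probability at least $3/4$. Take a value of $g$ for which both hold. For every $v\in\mathbb S(\mathcal S)$,

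$$\lambda\,g\cdot v-h(v)\le\big(\lambda(\ell+2/r)-1\big)h(v)\le\lambda(\sqrt k+2)-r.$$

Hence $\mathbb Ef(g)\le\lambda(\sqrt k+4)-r$. Combining this with (17), (18) and (4) proves (6).

**Part (ii).** Given $A$, the law of $q$ is invariant under orthogonal maps of $\mathcal S$, and

$$\mathbb E[|q|^2\mid A]=\Lambda^2:=\sum_ju_j^2s_j^2.$$

The variance bound in Fact B gives $\mathbb E[|q|\mid A]\ge\Lambda(1-C/\sqrt d)$. By invariance,

$$\mathbb E[\|q\|_{\mathcal X}\mid A]=\frac{\ell\,\mathbb E[|q|\mid A]}{\mathbb E|g|}\ge\frac{\Lambda\ell}{\sqrt d}\Big(1-\frac C{\sqrt d}\Big).$$

The function $\|q\|_{\mathcal X}$ is $(|u_j|s_j/r)$-Lipschitz in $\omega_j$. Since $1/r=\ell/\sqrt k$ and $k\le d$, Fact B shows that

$$\|q\|_{\mathcal X}\ge\frac{\Lambda\ell}{\sqrt d}\Big(1-\frac{Ct}{\sqrt k}\Big)$$

is likely. The hypothesis forces $\varepsilon<1$, so the last factor is positive if $C_0$ is large. On (15), keeping only the indices outside $I$ gives

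$$\Lambda\ge\sqrt{(M-c+1)d/D}-R\ge\sqrt{d/D}\,\Big(\sqrt{M-c+1}-Ct\sqrt{M/k}\Big).$$

For $C_0$ large enough we conclude that

$$\|q\|_{\mathcal X}\ge\frac{\sqrt{M-c+1}-\varepsilon\sqrt M}{\sqrt{M_*}}>1.$$

By Lemma 3, DPCP fails. ∎

### 5.5 Proof of Theorem 7

We first prove a bound that remains useful when $k$ is small:

$$\mathbb P(\text{DPCP fails})\ge\mathbb P\Big(|G|>\sqrt{kM_*/M}\Big)-C(c/M)^{1/6}. \tag{19}$$

Let the unit vector $v_0$ attain $h(v_0)=r$, and put $\chi_j=o_j\cdot v_0$. Then $q\cdot v_0=\sum_ju_j\chi_j$, with $\mathbb E\chi_j^2=1/D$ and $\mathbb E\chi_j^4\le3/D^2$. Set $\bar u_j=1$ if $u_j\ge0$, and $\bar u_j=-1$ otherwise.

Given $A$, the $\chi_j$ are independent and symmetric. So $\sum_j\bar u_j\chi_j$ has the law of $\sum_j\chi_j$. By the Berry–Esseen theorem, the distribution function of $\sigma^{-1}\sum_j\bar u_j\chi_j$ is within $C/\sqrt M$ of that of $G$. Moreover,

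$$\mathbb E\Big(\sum_j(u_j-\bar u_j)\chi_j\Big)^2\le\mathbb E\sum_{j\in I}\chi_j^2\le\Big(c\,\mathbb E\sum_j\chi_j^4\Big)^{1/2}\le\sigma^2\sqrt{3c/M}.$$

Chebyshev's inequality at level $\sigma(c/M)^{1/6}$ shows that the distribution function of $q\cdot v_0/\sigma$ is within $C(c/M)^{1/6}$ of that of $G$. By Lemma 3, DPCP fails when $|q\cdot v_0|>r$. Since $r/\sigma=\sqrt{kM_*/M}$, this proves (19).

*Part (b).* Apply Theorem 6 with $t=k^{1/4}$, so that $t\to\infty$ and $\varepsilon\to0$. The success claim follows from (i). If $M\ge(1+\delta)(M_*+c)$, then

$$\sqrt{M-c+1}-\sqrt{M_*}\ge\frac{M-c-M_*}{2\sqrt M}\ge\frac{\delta\sqrt M}{2(1+\delta)},$$

so (ii) eventually applies.

*Part (a).* By (2) and $M\ge1$, we have $(1+\varepsilon)\sqrt M+C_0\le Ct\sqrt M$. The success claim follows from Theorem 6(i) with $t=(M_*/M)^{1/4}$. For the failure claim it suffices to consider subsequences along which $k\to\infty$ or $k$ is bounded. In the first case use the failure argument of (b), which did not need $M_*\to\infty$. In the second case use (19).

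*Part (c).* If $a$ is small enough, Theorem 6(i) with $t=1$ gives success with probability at least $1-1/e$. By (19), the probability of failure is at least $\mathbb P(|G|>\sqrt{k/a})-o(1)$. ∎

### 5.6 Proof of Theorem 8

Realize the inliers as the normalized columns of a $d\times N$ standard Gaussian matrix $\Gamma$. The column norms are all $(1+o(1))\sqrt d$, uniformly and in probability. Replacing $\mathcal X$ by $\Gamma/\sqrt d$ therefore changes $h$, $r$ and $\ell$ by factors $1+o(1)$, and we make this replacement.

By Fact D(ii), $r\ge a_\rho\sqrt d$ with probability tending to one. Since $\operatorname{Var}(\|g\|_{\mathcal X}\mid\mathcal X)\le r^{-2}$, we get $\|g\|_{\mathcal X}-\ell\to0$ in probability. It remains to find the limit of $\|g\|_{\mathcal X}$.

For $\tau>0$, consider the cone

$$\mathcal K=\{(w,x)\in\mathbb R^N\times\mathbb R:\ \|w\|_\infty\le\tau x/\sqrt d\}.$$

We have $\|g\|_{\mathcal X}\le\tau$ exactly when $\mathcal K$ contains a nonzero vector of $\ker[\Gamma,-g]$. This kernel is a uniformly random subspace of codimension $d$.

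The squared norm of the projection of a vector $\xi$ onto $\mathcal K$ is $\max_{z\in\mathcal K}(2\xi\cdot z-|z|^2)$. Put $y=\tau x/\sqrt d$ and optimize over $w$. With independent standard normals $G_0,\dots,G_N$, the statistical dimension becomes

$$\delta(\mathcal K)=\mathbb E\max_{y\ge0}\Big[\sum_{i=1}^N\big(G_i^2-(|G_i|-y)_+^2\big)+\frac{2\sqrt d\,yG_0}\tau-\frac{dy^2}{\tau^2}\Big].$$

The summands are continuous, monotone in $y$, and between $0$ and $G_i^2$. The law of large numbers therefore holds uniformly in $y$. The maximum lies between $0$ and $\sum_{i=0}^NG_i^2$, which gives uniform integrability after division by $d$. Thus

$$\frac{\delta(\mathcal K)}d\to\max_{y\ge0}\Big[\rho-\rho\,\mathbb E(|G|-y)_+^2-\frac{y^2}{\tau^2}\Big].$$

This limit is greater than one if $\tau^{-2}<\Psi_0$ and less than one if $\tau^{-2}>\Psi_0$, where

$$\Psi_0=\max_{y>0}\frac{\rho-1-\rho\,\mathbb E(|G|-y)_+^2}{y^2}\in(0,\infty).$$

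Fact D(i) now gives $\|g\|_{\mathcal X}\to\Psi_0^{-1/2}$ in probability.

Gaussian integration by parts gives $\mathbb E[|G|(|G|-y)_+]=\mathbb P(|G|>y)$. It follows that the derivative of the last quotient has the sign of $1-\rho\,\mathbb P(|G|\le y)$. The maximum is thus attained at $y_\rho$, and

$$\Psi_0=\rho\,\mathbb E(|G|-y_\rho)_+/y_\rho=\Psi(\rho).$$

Hence $M_*/D=\ell^{-2}\to\Psi(\rho)$, and $k=\ell^2r^2\ge a_\rho^2d/(2\Psi(\rho))$ with probability tending to one. If $d/D\to1$, then $c=o(M_*)$. The last assertion follows from Theorem 7(b), applied conditionally on the inliers. ∎

## 6. Conclusions

The number of uniform outliers that DPCP tolerates is determined by the Gaussian mean of the norm of the inlier zonotope. The Dvoretzky dimension of that zonotope determines whether the transition is sharp. Both statements hold for arbitrary inliers, up to an additive term $D-d$ in the number of outliers.

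The results concern global minimizers and do not show that a particular algorithm reaches the threshold. They also use the uniform distribution of the outliers, so the earlier deterministic conditions remain relevant for structured outliers. The exact transition when $M_*$ is comparable to $D-d$, or smaller, remains open.

## Appendix A. Existing Results Used in the Proofs

**Fact A** (Späth and Watson, 1987; see Tsakiris and Vidal, 2018, Appendix A). If $y_1,\dots,y_M$ span $\mathbb R^n$, then every minimizer of $\sum_j|y_j\cdot b|$ on $\mathbb S^{n-1}$ is orthogonal to $n-1$ linearly independent $y_j$.

**Fact B** (concentration of measure; see Ledoux, 2001). Let $f$ be a function of $M$ independent uniform points of $\mathbb S^{n-1}$, $n\ge2$, that is $K$-Lipschitz for the Euclidean metric of $\mathbb R^{nM}$. Then

$$\mathbb P\big(|f-\mathbb Ef|>CtK/\sqrt n\big)\le e^{-t^2}\qquad(t\ge1).$$

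Consequently $(\mathbb E|f-\mathbb Ef|^p)^{1/p}\le CK\sqrt{p/n}$ for $p\ge2$. The same holds for every $n\ge1$ if $f$ is $K_j$-Lipschitz in its $j$th argument and $\sum_jK_j^2\le K^2$. For $n=1$ this is the bounded differences inequality. A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$.

**Fact C** (Hardy and Littlewood, 1930). For a $2\pi$-periodic function $f$, let $f^*(\alpha)$ be the supremum of the averages of $|f|$ over intervals containing $\alpha$. Then $\int_0^{2\pi}(f^*)^p\le C^p\int_0^{2\pi}|f|^p$ for all $p\ge2$.

**Fact D.** (i) (Amelunxen et al., 2014, Theorem I and Proposition 2.4.) For a closed convex cone $\mathcal K\subset\mathbb R^n$, let $\delta(\mathcal K)$ be the expected squared norm of the projection of a standard Gaussian vector onto $\mathcal K$. Let $E$ be a uniformly random subspace of codimension $d$, and let $0<\gamma<1$. If $\delta(\mathcal K)\le d-\sqrt{8n\log(4/\gamma)}$, then $\mathbb P(\mathcal K\cap E\ne\{0\})\le\gamma$. If $\delta(\mathcal K)\ge d+\sqrt{8n\log(4/\gamma)}$, this probability is at least $1-\gamma$.

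(ii) (Kashin, 1977, and Szarek, 1978, combined with the smallest singular value bound in Davidson and Szarek, 2001.) Let $\Gamma$ be a $d\times N$ standard Gaussian matrix, with $d\to\infty$ and $N/d\to\rho\in(1,\infty)$. There is $a_\rho>0$ such that, with probability tending to one, $\|\Gamma^\top v\|_1\ge a_\rho d\,|v|$ for all $v$.
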